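# Adaptive Data Readiness Is Decidable for Safe-Scope Procedures with Full Tgds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Chirkova, Doyle and Reutter, a data-transforming tool is a black box known through its scope and postconditions. A database can be readied for a constraint if some fixed sequence of tools enforces the constraint in all outcomes. Someone who runs such tools, however, sees each outcome before choosing the next tool. We ask what can be achieved with this feedback.

We consider finite instances over a static schema, procedures with safe scope whose postconditions are full tuple-generating dependencies (tgds), and goals that are finite sets of arbitrary tgds. Fixed sequences, adaptive workflows of bounded length, and unrestricted adaptive workflows form a strict hierarchy. Although a call may insert any finite number of tuples, and a successful workflow may have no bound on its length, the existence of such a workflow is decidable. The problem is PSPACE-complete in data complexity. In combined complexity it is EXPSPACE-hard and in 3EXPTIME. For workflows of bounded length it is PSPACE-complete in data complexity and EXPSPACE-complete in combined complexity.

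## 1 Introduction

Data are often prepared by tools whose code the user cannot see. Chirkova, Doyle and Reutter [1] describe such a tool by the relations it may modify and the constraints that hold after it has run. The description does not determine the result, since a tool that migrates some tuples may bring in others too. Their *data-readiness problem* asks for a sequence of tools all of whose outcomes meet a given goal.

That sequence is chosen before any tool runs. This excludes a familiar way of using unreliable tools: run them, inspect the data, and try again if the goal is not met. We study workflows that may do this.

**Motivating example:** An analyst wants all registered people to be recorded as patients, and all patients with a visit to be billed:
$$\mathit{Reg}(x)\to\mathit{Pat}(x),\qquad \mathit{Pat}(x)\wedge\mathit{Vis}(x)\to\mathit{Bill}(x).$$
She has three procedures, with the following postconditions.

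- $P_{\rm reg}$: $\mathit{Reg}(x)\to\mathit{Pat}(x)$.
- $P_{\rm claim}$: $\mathit{EVis}(x)\to\mathit{Vis}(x)$ and $\mathit{Vis}(x)\to\mathit{Claim}(x)$.
- $P_{\rm bill}$: $\mathit{EVis}(x)\to\mathit{Vis}(x)$ and $\mathit{Claim}(x)\to\mathit{Bill}(x)$.

Each may insert extra tuples into the relations on its right-hand sides. A fixed sequence can therefore fail, because its last call of $P_{\rm bill}$ may import a visit that has no claim.

Suppose instead that she calls $P_{\rm reg}$ once, and then repeats $P_{\rm claim},P_{\rm bill}$ until the goal holds. Every failed iteration adds a patient to $\mathit{Vis}$, so the loop stops. She cannot bound its length in advance, because she does not know how many patients $P_{\rm reg}$ will insert.

### 1.1 Contributions

All our upper bounds concern finite instances, static schemas, safe-scope procedures with full tgds, and finite sets of tgds as goals. We show that feedback adds power and that unbounded repetition adds more. We obtain the following bounds for deciding whether a successful workflow exists.

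| Workflows | Data complexity | Combined complexity |
|---|---|---|
| Adaptive, bounded length | PSPACE-complete | EXPSPACE-complete |
| Adaptive, unrestricted | PSPACE-complete | EXPSPACE-hard, in 3EXPTIME |

The lower bounds hold when the goal is one full tgd. When a successful workflow exists, a program for one can be constructed.

The problem is a game with infinitely many positions and infinitely many answers to each call. Our main result replaces it by a finite game. The difficulty is that the black boxes can prepare violations in stages, but can stock only finitely many unfinished ones. They may thus have to reuse values, and reuse lets the postconditions derive more facts.

**Structure of the Exposition.** Sections 2 and 3 define the problems. Section 4 gives the finite games, and Section 5 the complexity bounds. Proofs are in the Appendix.

### 1.2 Related Work

**Data readiness:** The framework is developed in [1–3]. For fixed sequences of safe-scope procedures, [1] shows that constraint readiness is undecidable in general and in N2EXPTIME for full tgds. To our knowledge, adaptive readiness has not been studied.

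**Black-box calls:** The closest analogue of our question is safe rewriting of Active XML [4,5]. There, one player chooses service calls, the other chooses their results, and the aim is to reach a target schema. Those games are played on strings or trees with automata as specifications, without joins on data values.

**Evolving databases:** Decidability for systems that acquire fresh values is often obtained by limiting these values, for instance through weak acyclicity [6] or a bound on recency [7]. We limit neither their number nor their age. We use instead that procedures only insert tuples, and are free to insert more than they must.

**Games with finite supplies:** In consumption games [8], a player reloads resources by arbitrary finite amounts. In population control [9], a controller may defeat every finite population and lose to an infinite one. From these works we borrow the idea of relaxing bounded consumption to an $\omega$-regular condition and recovering a bound from a finite-memory strategy. Their resources are counters or independent finite-state agents. Ours are nested sets of tuples that share values and interact through joins.

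## 2 Preliminaries

### 2.1 Instances, Constraints and Procedures

An *instance* is a finite set of facts over a given schema. A *tgd* is a constant-free sentence $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where the body $\varphi$ and the head $\psi$ are conjunctions of atoms. It is *full* if $\bar z$ is empty. A *violation* of it in $J$ is an assignment $h$ with $h(\varphi)\subseteq J$ that has no extension mapping $\psi$ into $J$.

Unless stated otherwise, *procedure* means a procedure with safe scope and full tgds in the sense of [1]. Such a procedure $P$ has no precondition and is determined by an acyclic set $\Sigma_P$ of full tgds. Its scope $\mathrm{Sc}(P)$ consists of the relations in their heads. Following [1, Section 5.1], its outcomes are
$$\mathit{outcomes}_P(J)=\{J'\mid J\subseteq J',\ J'\models\Sigma_P,\ J'\text{ agrees with }J\text{ outside }\mathrm{Sc}(P)\}.$$
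We write $\mathit{chase}_P(J)$ for the least superset of $J$ satisfying $\Sigma_P$.

Throughout, $I$ is the initial instance, $\Pi$ is a nonempty finite set of procedures, and the *goal* $\Gamma$ is a finite set of tgds. An *execution* is a sequence $I_0,P_1,I_1,P_2,\dots$ with $I_0=I$, $P_t\in\Pi$ and $I_t\in\mathit{outcomes}_{P_t}(I_{t-1})$.

### 2.2 Timed Insertions

Let $u=P_1\cdots P_t$. Let $F$ be a finite set of pairs $(f,s)$, where $1\le s\le t$ and $f$ is a fact over $\mathrm{Sc}(P_s)$. These determine an execution by
$$J_0=I,\qquad J_s=\mathit{chase}_{P_s}\big(J_{s-1}\cup\{f\mid(f,s)\in F\}\big).$$
We write $\mathit{run}(u,F)$ for $J_t$.

**Lemma 1.** *Let $I_0,\dots,I_t$ be the instances of any execution with calls $u$. Let $g$ be a map on values that fixes those of $I$ and has $g(f)\in I_s$ for all $(f,s)\in F$. Then $g(\mathit{run}(u,F))\subseteq I_t$.*

Indeed, $g(J_s)\subseteq I_s$ follows by induction, since $I_s$ contains $I_{s-1}$ and satisfies the full tgds $\Sigma_{P_s}$.

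## 3 Adaptive Workflows

**Definition 1.** An *adaptive workflow* maps each finite execution to the next procedure to call. It *readies* $I$ for $\Gamma$ if every infinite execution that follows it contains an instance satisfying $\Gamma$. It does so *with bounded length* if, for some $N$, this always happens within $N$ calls.

The analyst stops at the first such instance. The goal need not persist under further calls.

> **ADAPTIVE READINESS**
> **Input:** An instance $I$, a set $\Pi$ of procedures, and a goal $\Gamma$.
> **Question:** Does some adaptive workflow ready $I$ for $\Gamma$?

BOUNDED ADAPTIVE READINESS asks for a workflow of bounded length. The bound is not part of the input.

**Proposition 1.** *Take the procedures and goal of the motivating example. Some instance can be readied by an adaptive workflow of bounded length but by no fixed sequence. Another can be readied by an adaptive workflow but by none of bounded length.*

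We call the player who chooses outcomes the *environment*. An *obstruction* is a family $(I_u)_{u\in\Pi^*}$ of instances violating $\Gamma$, with $I_\varepsilon=I$ and $I_{uP}\in\mathit{outcomes}_P(I_u)$. An obstruction *of depth $N$* is defined only for $|u|\le N$. An obstruction defeats every workflow. Obstructions of all finite depths defeat every workflow of bounded length.

**Queries as goals.** Feedback does not help with Boolean conjunctive queries, even when postconditions have existential variables. Run a successful workflow against the environment that always returns a chase result. The final instance maps homomorphically into every outcome of the resulting sequence, so that sequence succeeds too. The undecidability of query readiness in [1, Section 6.2] therefore carries over, and fullness of postconditions cannot simply be dropped.

## 4 Representing the Choices of the Environment

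### 4.1 Trees of Partial Violations

A violation is assembled in stages, as the relations of its body come into scope. A *split* of a goal tgd partitions its body into sets $\varphi_0,\dots,\varphi_k$, keeping atoms of the same relation together. Only $\varphi_0$ may be empty. The *level* of a variable is the least $i$ such that it occurs in $\varphi_i$. A *base* is an assignment $h_0$ of the level-0 variables with $h_0(\varphi_0)\subseteq I$.

Fix a sequence $u=P_1P_2\cdots$ of calls. We consider trees labelled with a split and a base, whose nodes have levels in $\{0,\dots,k\}$ and *birth times*. The root has level and birth time 0. A child is one level below its parent and is born later.

A node $x$ of level $i\ge1$ owns one fresh value for each variable of level $i$. Together with the base and the values of its ancestors, this gives an assignment $h_x$ of all variables of level at most $i$. At its birth, $x$ inserts the facts $h_x(\varphi_i)$. Roots own and insert nothing, so we identify roots with the same split and base.

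For a given split, a call is an *$i$-reset* if its scope contains a relation of $\varphi_1\cup\dots\cup\varphi_i$. A node of level $i$ born at $s$ is *live* at $t\ge s$ if none of $P_{s+1},\dots,P_t$ is an $i$-reset. A node of level $i\ge1$ born at $t$ is *admissible* if its parent is live at $t$ and $\mathrm{Sc}(P_t)$ contains all relations of $\varphi_i$.

All our trees consist of roots and admissible nodes. We use three immediate facts:

- An $i$-reset is a $j$-reset for all $j\ge i$.
- A node of level $i\ge1$ is born at an $i$-reset.
- All ancestors of a node are live at its birth.

For finite $u$, a finite forest $T$ describes timed insertions, so $\mathit{run}(u,T)$ is defined. A node $x$ of level $k$ is *open in $T$* if $h_x$ is a violation in $\mathit{run}(u,T)$. A *folding* of $T$ into $T'$ is a map on nodes that fixes roots, preserves parents, and never increases birth times. It induces a map on values, and Lemma 1 gives:

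**(F)** *If a folding sends $x$ to a node open in $T'$, then $x$ is open in $T$.*

### 4.2 Two Finite Games

A *shape* is a split together with an ordered tree with levels in $\{0,\dots,k\}$. Its root has at most one child, and every other node at most $k$ children. In a *path shape* every node has at most one child.

We list nodes in preorder, so every nonempty prefix of a shape is a shape. We write $\sigma^-$ for $\sigma$ without its last node. A *pattern* $p$ is a shape with a base, and $p^-$ is defined likewise. At time 0, all one-node shapes count as announced and all one-node patterns as active.

Round $t\ge1$ has three steps.

1. The analyst chooses $P_t$.
2. The environment *announces* a set of legal shapes with more than one node. In the announcement of $\sigma$, the last node is born at $t$. The other nodes take their birth times from the latest announcement of $\sigma^-$ before $t$. The shape is *legal* if that earlier announcement exists and the last node is admissible.
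3. The environment may *activate* patterns $p$ whose shape it has just announced and for which $p^-$ was active before this round. Patterns stay active forever.

At each time $t\ge0$, every active pattern whose shape is announced at $t$ receives a *copy*. This is a tree with the birth times of that announcement and with its own fresh values. Copies are thus created retroactively: their earlier nodes count as having been inserted in earlier rounds. The play is *dirty* at $t$ if the last node of some copy is open in the forest of all copies created up to $t$.

Retroactive creation amounts to an infinite stock of partial violations, so we must limit it. In a shape, a node $y$ is a *record for* a proper ancestor $x$, other than the root, if $y$ is the first node of its level in the subtree of $x$. It is then also a record for every node strictly between $x$ and $y$. If the last node of a shape is a record for some node, the least level of such a node is the *cost level* of the shape. Intuitively, a record changes what can be derived about $x$, and so uses up one spare copy of $x$.

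> **Supply condition.** If a shape of cost level $i$ is announced infinitely often, then infinitely many calls are $i$-resets for its split.

**Definition 2.** In the game $\mathcal G$, the environment wins if the play is always dirty and meets the supply condition. In the game $\mathcal G_b$, only path shapes are used, all legal ones are announced in every round, and the environment wins if the play is always dirty.

Let $n$ be the input size, and let $v\ge1$ bound the arities and the number of variables in a tgd. Let $M$ be the total number of nodes in the shapes and patterns of the game, and put $Z=(nM)^v$.

**Proposition 2.** *Each game can be played on positions $(A,\theta,W)$ of size polynomial in $Z$. Here $A$ is the set of active patterns, $\theta$ lists the announced shapes with the live nodes of their latest announcements, and $W$ is an instance. Legality, dirtiness and successors are computable in time polynomial in $Z$.*

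*For fixed $A$, $\theta$ and moves, the next instance is monotone in $W$. If reachable positions differ only in that $W\subseteq W'$, and the one with $W'$ is dirty, then so is the other.*

**Theorem 1.** *Some adaptive workflow readies $I$ for $\Gamma$ if and only if the analyst wins $\mathcal G$. Some workflow does so with bounded length if and only if she wins $\mathcal G_b$.*

In one direction, the analyst reads announcements off the outcomes that she observes. In the other, we merge nodes from all possible futures until only finitely many are born at each call, and show that a violation survives the merging.

## 5 The Complexity of Adaptive Readiness

### 5.1 Upper Bounds

**Theorem 2.** *For safe-scope procedures with full tgds, ADAPTIVE READINESS is in 3EXPTIME. It is in 2EXPTIME if the number of relation names in each goal body is bounded. When the answer is positive, a program for a successful workflow can be constructed.*

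**Theorem 3.** *For the same procedures, BOUNDED ADAPTIVE READINESS is in EXPSPACE. It is in PSPACE when the schema, $\Pi$ and $\Gamma$ are fixed.*

Theorem 3 holds because the environment has no choices in $\mathcal G_b$ between activations. In $\mathcal G$ it has choices in every round, and solving the game directly takes exponential time in the data. A well-quasi-ordering argument shows that finitely many ways of making these choices suffice for all instances.

**Theorem 4.** *For every fixed schema, set $\Pi$ of safe-scope procedures with full tgds, and goal $\Gamma$, ADAPTIVE READINESS is in PSPACE.*

The proof shows that a polynomial-space algorithm exists for each $\Pi$ and $\Gamma$. It does not compute that algorithm from them.

### 5.2 Lower Bounds

**Theorem 5.** *Both problems are EXPSPACE-hard for nine safe-scope procedures with full tgds and a goal consisting of one full tgd. For one fixed choice of such procedures and goal, both are PSPACE-hard.*

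We encode the evaluation of a quantified Boolean formula. The obstacle is that tgds cannot notice a missing fact, so the environment could skip rounds. We make it prepare each round two calls ahead, and let the analyst audit the call in between.

## 6 Conclusions

For safe-scope procedures with full tgds, inspecting outcomes makes more tgd goals achievable, and achievability remains decidable. Unbounded repetition adds further power without raising the data complexity above PSPACE.

We have not determined the combined complexity of the unrestricted problem, which lies between EXPSPACE and 3EXPTIME. Procedures that alter the schema also remain to be studied.

## A Proofs and Additional Results

### A.1 Proof of Proposition 1

Take $I=\{\mathit{Pat}(a),\mathit{Pat}(b),\mathit{Vis}(a)\}$. The loop $P_{\rm claim},P_{\rm bill}$ succeeds within three iterations. A sequence without $P_{\rm bill}$ can leave $a$ unbilled. Any other sequence leaves $b$ unbilled if the only insertion beyond the chase is $\mathit{Vis}(b)$, at the last call of $P_{\rm bill}$.

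Now take $I=\{\mathit{Reg}(a),\mathit{Vis}(a)\}$. The workflow of Section 1 succeeds. An obstruction of depth $N$ makes only the following insertions beyond the chase.

- The first call of $P_{\rm reg}$ puts into $\mathit{Pat}$ all values of $\mathit{Vis}$ and $N$ fresh values.
- Each earlier call of $P_{\rm bill}$ puts a fresh value into $\mathit{Vis}$.
- Each later call of $P_{\rm bill}$ puts a value of $\mathit{Pat}\setminus\mathit{Vis}$ into $\mathit{Vis}$.

Until $P_{\rm reg}$ is called, the first goal tgd fails. Afterwards the second fails on the value inserted by the latest $P_{\rm bill}$, or on $a$ if there was no such call. ∎

### A.2 Birth Times of Copies

**Lemma 2.** *The following hold in both games.*

*(a) Suppose the prefixes $\sigma_0,\dots,\sigma_m=\sigma$ of a shape are announced at times $0=t_0<\dots<t_m$. In every announcement of $\sigma$ at a time $t\ge t_m$, node $j$ is born no earlier than $t_j$.*

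*(b) Every copy of a pattern folds onto each earlier copy of that pattern.*

*(c) Every prefix of a copy duplicates, with the same birth times, a copy created at the birth of its last node.*

*Proof.* For (a), the latest announcement of $\sigma^-$ before $t$ is no earlier than $t_{m-1}$, so induction applies. For (b), apply (a) to the birth times of the earlier copy.

For (c), let $p$ receive a copy at $t$. Then $p^-$ was activated at some announcement of its shape before $t$. It therefore received a copy at the latest such announcement. Now use induction. ∎

### A.3 Proof of Proposition 2

Legality and the updates of $A$ and $\theta$ follow directly from the definitions.

Give each active pattern $v+1$ *slots*. Slot 0 holds its first copy. Slots $1,\dots,v$ hold disjoint duplicates of its latest copy. Let $T$ be the forest of slots, with each value named by its pattern, slot, node and variable. For the calls $u$ made so far, put $W=\mathit{run}(u,T)$. Its size is polynomial in $Z$.

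**Dirtiness.** The play is dirty exactly when the last node of slot 1 of some pattern is open in $T$. Suppose a copy of $p$ has an open last node. Fold slot 1 of $p$ onto that copy, and every other slot onto the copy it duplicates. Conversely, suppose slot 1 of $p$ has an open last node. Fold the latest copy of $p$ onto it, and every other copy onto slot 0 of its pattern. Both directions follow from Lemma 2(b) and (F).

The body facts of every slot belong to $W$. The test thus only asks that a head is not satisfied, and shrinking $W$ preserves this.

**Successors.** Let $T'$ be the next forest of slots without the nodes born in the new round. It contains the old first copies. Each of its other trees duplicates the old latest copy of a pattern, and the move determines which.

Let $f$ be a fact over the values of $T'$ and $I$. It mentions at most $v$ trees. Choose a folding $g$ that sends each tree of $T'$ to a slot of $T$ that it duplicates, injectively on the trees mentioned by $f$. Then
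$$f\in\mathit{run}(u,T')\iff g(f)\in W.$$
The forward implication is Lemma 1. For the converse, invert $g$ on the slots mentioned by $g(f)$, fold all other slots onto first copies, and apply Lemma 1 again.

So $\mathit{run}(u,T')$ can be read from $W$. Adding the facts of the new nodes and chasing gives the next instance. This takes time polynomial in $Z$ and is monotone in $W$. ∎

### A.4 Proof of Theorem 1

By Proposition 2, $\mathcal G_b$ is a finite safety game. The game $\mathcal G$ is a finite Streett game, with one pair for each shape that has a cost level, and with non-dirty positions losing for the environment. Both are determined, and the winner has a finite-memory strategy [10].

**Lemma 3.** *In either game, legal moves of the environment can be computed online from an execution so that the play is dirty at $t$ whenever $I_t\not\models\Gamma$. In $\mathcal G$, every infinite execution yields a play meeting the supply condition.*

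*Proof.* For each split and base we grow an *observed tree*, whose nodes carry assignments. The root carries the base. Suppose that $\mathrm{Sc}(P_t)$ contains all relations of $\varphi_i$, where $i\ge1$. Then each earlier node of level $i-1$ that is live at $t$ gets one child for every extension $h$ of its assignment to the level-$i$ variables with $h(\varphi_i)\subseteq I_t$. Finitely many nodes are born at each time.

Every violation $h$ in $I_t$ is carried by an observed node. To see this, group the body relations by the last time they were in scope, and put those never in scope into $\varphi_0$. Let $t_1<\dots<t_k$ be these times. Then $h(\varphi_0)\subseteq I$ and $h(\varphi_i)\subseteq I_{t_i}$, and there is no $i$-reset in $(t_i,t]$. So the restrictions of $h$ form an observed branch.

**Extracting shapes.** We define a predecessor $\mathit{pr}(y)$ for each non-root observed node $y$. In $\mathcal G_b$, or if $y$ has level 1, it is the parent of $y$. Otherwise, consider the nodes born before $y$ in the subtree of its parent. Among those of greatest level choose one born first, breaking ties in a fixed way.

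Let $\mathit{tr}(y)=\{y,\mathit{pr}(y),\mathit{pr}^2(y),\dots\}$. The parent of each node is an ancestor of its predecessor or equals it. Hence $\mathit{tr}(y)$ is a subtree, birth order is a preorder on it, and its root has one child.

Suppose $c,c'$ are consecutive children of a node in $\mathit{tr}(y)$. Then $\mathit{pr}(c')$ lies in the subtree of $c$, so it is born after $\mathit{pr}(c)$. Since $\mathit{pr}(c)$ was also a candidate for $\mathit{pr}(c')$, the latter has strictly greater level. No node therefore has more than $k$ children, and $\mathit{tr}(y)$ defines a pattern. In $\mathcal G_b$ its shape is a path.

At time $t$, the environment announces the shapes of $\mathit{tr}(y)$ for all $y$ born at $t$, and activates these patterns. In $\mathcal G_b$ it also announces the other legal shapes.

These moves are legal. By induction, each proper prefix of $\mathit{tr}(y)$ was announced and active at the birth of its last node. By Lemma 2(a), the parent of the last node in the new announcement is born no earlier than the parent of $y$. It is therefore live.

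**Dirtiness.** By Lemma 2(a), a copy of $p$ created at time $s$ folds onto $\mathit{tr}(y)$ for every $y$ with pattern $p$ born by time $s$. Such a $y$ exists because $p$ is active. (For a root, let $\mathit{tr}(y)=\{y\}$.)

If $y$ carries a violation in $I_t$, fold the copy of its pattern created at its birth onto $\mathit{tr}(y)$. Fold all other copies as just described, and then send owned values to the observed ones. Lemma 1 maps the run of the copies into $I_t$. The chosen copy thus has an open last node.

**Supply.** Suppose a shape with cost level $i$ and last node of level $j$ is announced infinitely often in $\mathcal G$, but there are only finitely many $i$-resets. There are infinitely many $j$-resets. Let $\ell$ be the greatest level with finitely many resets, so that $i\le\ell<j$.

The split has finitely many observed nodes of level $\ell$. Hence infinitely many nodes $y$ for which $\mathit{tr}(y)$ has this shape share an ancestor $x$ of level $\ell$. Choose one of them, $y_0$, then an $(\ell+1)$-reset after its birth, and then another of them, $y$, born after that reset.

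Let $c$ be the child of $x$ on the path to $y$. It is live at the birth of $y$, so it was born no earlier than the reset, and hence after $y_0$. Therefore $\mathit{pr}(c)$ has level at least $j$. This node lies below $x$ and precedes $y$ in $\mathit{tr}(y)$. So $y$ is not a record for $x$, although the cost level is at most $\ell$. This is a contradiction. ∎

**Lemma 4.** *If the environment wins $\mathcal G_b$, there are obstructions of all finite depths. If it wins $\mathcal G$, there is an obstruction.*

*Proof.* Fix a winning strategy. Each word in $\Pi^*$ then determines a play, and we record births as words instead of times. For a copy $D$ from any play, let $D|u$ consist of its nodes born at prefixes of $u$. By Lemma 2(c), $D|u$ duplicates a copy created along $u$.

For $\mathcal G_b$, take the finitely many copies $D$ created at words of length at most $N$, with disjoint values. Let $I_u$ be the run of the forest of all $D|u$. This forest folds into the copies created along $u$, fixing them. By (F), the $I_u$ form an obstruction of depth $N$.

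For $\mathcal G$, take a finite-memory strategy, and let $K$ be the number of pairs of a position and a memory state. A shape of cost level $i$ is announced at most $K$ times in any interval without an $i$-reset. Otherwise two of those announcements lead to the same pair. Repeating the intervening calls forever would then break the supply condition.

**Names.** The *rank* of an announcement of a shape with cost level $i$ is its number among the announcements of that shape since the last $i$-reset. For a node $y$ of a copy, let $\sigma_y$ be the prefix shape ending in $y$. If $y$ is a record for some node, its *tag* is $\sigma_y$ together with the rank of the announcement of $\sigma_y$ at the birth of $y$.

The *signature* of a non-root node $x$ is the set of tags of all records for $x$ in its copy. It has exactly one tag for each level reached strictly below $x$. A root is named by its split and base. Every other node has the name
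$$\nu(x)=\big(\nu(\text{parent of }x),\ \text{birth of }x,\ \sigma_x,\ \text{signature of }x\big).$$

The names from all plays form a forest. Ranks are at most $K$, so only finitely many names have a given birth. Let $T_u$ be the finite forest of names born at prefixes of $u$, and put $I_u=\mathit{run}(u,T_u)$. Then $I_{uP}\in\mathit{outcomes}_P(I_u)$. It remains to find a violation in $I_u$.

Fix $u$. Call a non-root node $x\in D|u$ *complete* if its subtree in $D|u$ reaches the same level as the subtree of $\nu(x)$ in $T_u$. We note two facts.

- Every non-root name in $T_u$ is the name of a complete node. Take a copy containing a node named by one of its deepest descendants.
- If $D=D|u$, all non-root nodes of $D$ are complete. Indeed, the signature of $x$ determines the greatest level below every node with the same name.

**Claim.** *Let $x\in D|u$ be complete. Let $\mu$ be a child of $\nu(x)$ in $T_u$, and let $d$ be the greatest level in the subtree of $\mu$. Then either*

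*(i) $\mu$ is the name of a complete child of $x$ in $D|u$, or*

*(ii) $x$ has a descendant $z\in D|u$ of level $d$ born before $\mu$.*

To prove this, take a complete node $c'$ named $\mu$ in a copy $D'$, and let $x'$ be its parent. Then $\nu(x')=\nu(x)$. Let $z$ and $z'$ be the records of level $d$ for $x$ and $x'$. They exist and are born along $u$, because $x$ and $c'$ are complete.

The signatures of $x$ and $x'$ agree, so $z$ and $z'$ have the same tag. The cost level $i$ of their prefix shape is at most the level of $x$. The nodes $x,x'$ are born together, and each is live at the birth of its record. So no $i$-reset separates the births of $z$ and $z'$. Their ranks are equal, so they are born together. Consequently $D$ and $D'$ have the same shape and births up to these nodes, with $x$ corresponding to $x'$.

If $z'$ precedes $c'$, then (ii) holds. Otherwise $z'$ lies in the subtree of $c'$, since that subtree reaches level $d$. Let $c$ be the child of $x$ corresponding to $c'$. We compare the signatures of $c$ and $c'$.

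Their records of level at most $d$ lie in the common prefix, and so have the same tags. No node before $c$ in the subtree of $x$ has level $d$ or more. Thus the records for $c$ of level greater than $d$ are exactly the records for $x$ of those levels that descend from $c$. The prefix shape in a tag shows whether its node descends from $c$. The same holds for $c'$ and $x'$, and the signatures of $x$ and $x'$ agree.

Hence $\nu(c)=\mu$. The node $c$ is complete because its subtree contains $z$. This gives (i) and proves the Claim.

**Folding the names.** For a complete node $x\in D|u$, map the subtree of $\nu(x)$ into that of $x$ as follows. Send $\nu(x)$ to $x$. For each child $\mu$ satisfying (i), continue recursively. For any other child, use (ii), and send each node in the subtree of $\mu$ to the node of its level on the path to $z$. This preserves parents and never increases birth times.

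The play along $u$ is dirty, so some copy $C$ created along $u$ has an open last node. Choose a complete node for every level-1 name in $T_u$, using the node of $C$ for its own level-1 name, if it has one. The maps above fold $T_u$ into the copies created along $u$. All non-root nodes of $C$ are complete, so $\nu(y)$ is sent to $y$ for every $y\in C$. By (F), $I_u$ violates $\Gamma$. ∎

We now finish the proof of Theorem 1. If the analyst wins $\mathcal G$, let the workflow translate its execution by Lemma 3 and follow her strategy. An execution that never satisfies $\Gamma$ would give a play won by the environment, which is impossible.

If she wins $\mathcal G_b$, she can force a non-dirty position within as many rounds as there are positions. The same translation then gives a workflow of bounded length. The converses follow from determinacy and Lemma 4. ∎

### A.5 Proofs of Theorems 2 and 3

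Let $\kappa$ bound the number of relation names in a goal body. There are $2^{\mathrm{poly}(n)}$ splits and bases. A split has at most $\kappa+1$ path shapes. A general shape has at most $(\kappa+1)^\kappa$ nodes, so a split has at most $4^{(\kappa+1)^\kappa}$ shapes.

Thus $Z$ is exponential in $n$ for $\mathcal G_b$. For $\mathcal G$ it is doubly exponential, and exponential if $\kappa$ is bounded. For a fixed schema, $\Pi$ and $\Gamma$, it is polynomial in both games.

A Streett game with $V$ vertices and $m$ pairs can be solved in time $m!\,V^{O(m+1)}$ [11]. For $\mathcal G$ this is $2^{\mathrm{poly}(Z)}$. A finite-memory winning strategy can be computed [10], and the translation in Lemma 3 is computable. This proves Theorem 2.

In $\mathcal G_b$, each call has exactly one answer that activates nothing new. The analyst wins from $q$ if and only if there is a path of such rounds from $q$ with two properties:

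- It ends in a non-dirty position.
- For each call on it, every answer that activates a new pattern leads to a position she wins.

For necessity, play her winning strategy against the environment that activates nothing. For sufficiency, she follows the path until the environment leaves it.

This is reachability in a graph whose edges are tested by recursive calls with larger $A$. By Savitch's theorem, each level of recursion needs space polynomial in $Z$. There are at most $M+1$ levels. This proves Theorem 3. ∎

### A.6 Proof of Theorem 4

With $\Pi$ and $\Gamma$ fixed, the shapes, the possible values of $\theta$, and the updates of $\theta$ do not depend on $I$.

A *policy from $\theta$* is a finite-state machine that answers each call either with a set of legal shapes or with *exit*, upon which it halts. We require its infinite runs to meet the supply condition. Its *traces* are its finite runs, including the empty one.

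A policy is *good* at a reachable position $q=(A,\theta,W)$ if the following hold when it is played from $q$ without new activations:

- Every position reached is dirty.
- Whenever it exits, the pending call has an answer that activates a new pattern and leads to a position won by the environment.

The environment wins from $q$ exactly when some policy is good there. A good policy gives a winning strategy because the supply condition ignores finite prefixes. Conversely, cut a finite-memory winning strategy at its first new activation.

**Ordering traces.** Consider a trace from $\theta$, and set aside its exit call, if any. Mark each round that is the birth of some node in the latest announcement of some shape, as of the end of the trace. The *skeleton* of the trace consists of:

- the list of marked rounds, each given by its call and the pairs (shape, node) born in it;
- the final value of $\theta$;
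- the exit call, if any.

There are finitely many skeletons. The unmarked calls form words over $\Pi$ before, between and after the marked rounds. We call these words *gaps*. Write $w\preceq w'$ if the skeletons agree and each gap of $w$ is a subsequence of the corresponding gap of $w'$.

If $w\preceq w'$, then from $q$ they lead to positions $(A,\theta',W_1)$ and $(A,\theta',W_2)$ with $W_1\subseteq W_2$. To see this, compare the two forests of slots. First copies are the same. In a latest copy, the nodes born during the trace form a suffix specified by the skeleton, and are born in corresponding marked rounds. The remaining prefix has the birth times of its latest announcement at $q$. The second run therefore differs from the first only by additional chase steps.

By Proposition 2, the first position is dirty if the second is. Also, any winning continuation for the environment from the second position wins from the first.

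Write $\pi\le\pi'$ if every trace of the policy $\pi$ is $\preceq$ some trace of $\pi'$. We have shown that, for every $I$ and $q$, if $\pi'$ is good at $q$ and $\pi\le\pi'$, then $\pi$ is good at $q$.

**A finite basis.** We use these facts about better-quasi-orders, or bqos [12,13]. The subsequence order on words over a finite alphabet is a bqo. Bqos are closed under subsets, finite products and finite disjoint unions. The subsets of a bqo are well-quasi-ordered by putting $X\le Y$ when each element of $X$ lies below some element of $Y$.

So $\preceq$ is a bqo, and $\le$ is a well-quasi-order on policies. For each $\theta$ there is thus a finite set $B_\theta$ of policies such that every policy from $\theta$ lies above a member of $B_\theta$. These sets do not depend on $I$, and we build them into the algorithm. The environment wins from $q$ if and only if some member of $B_\theta$ is good at $q$.

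To test a policy, search the product of its states with the positions for a reachable pair at which one of the two conditions fails. The exit condition is tested by recursive calls with larger $A$. As in Section A.5, there are polynomially many levels of recursion, each using polynomial space. ∎

### A.7 Proof of Theorem 5

Let $\Phi=\forall a_1\exists b_1\cdots\forall a_N\exists b_N\,\chi$, where $N\ge2$ and $\chi$ is in 3CNF. We build an instance that can be readied within $N$ calls if $\Phi$ is false, and has an obstruction if $\Phi$ is true.

**Schema.** *Items* are the rounds $\rho_0,\dots,\rho_N$, the escapes $\eta_1,\dots,\eta_N$, and a dummy $\bot$. *Marks* are the items and the values $[a_i{=}\beta]$, $[b_i{=}\beta]$ and $\mathit{audit}_i$, for $1\le i\le N$ and $\beta\in\{0,1\}$.

Below, $o\in\{0,1,*\}$, and the index $e$ of relations and procedures is read modulo 3. The following relations, called *tables*, are never in scope.

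- $\mathit{Item}_e(c,b)$ holds if $b\in\{0,1\}$ and $c$ is $\bot$, an escape, or $\rho_i$ with $i\equiv e$.
- $\mathit{Round}$ contains the rounds, and $\mathit{Nil}$ is empty.
- $\mathit{Sets}_o(\rho_i,b,m)$ holds, for $i\ge1$ and $b\in\{0,1\}$, if $o\ne*$ and $m\in\{[a_i{=}o],[b_i{=}b]\}$, or if $o=*$ and $m=\mathit{audit}_i$.
- $\mathit{Bad}$ contains each triple of marks that falsifies a clause. It also contains the following pairs, padded by repeating an entry:
$$(\mathit{audit}_i,\rho_j)\ \ (j\ge i+2),\qquad(\mathit{audit}_i,\eta_j)\ \ (j>i),\qquad([a_j{=}\beta],\eta_j)\ \ (j<N).$$

**Initial instance.** Besides the tables, $I$ contains $\mathit{Prep}_i(\rho_i)$ for $i=0,1,2$, and $\mathit{Use}_{0,0}(\rho_0,0,0)$. It also contains $\mathit{Spent}(\bot)$, $\mathit{Done}(\bot,0,0)$, and all facts $\mathit{Prep}_e(\bot)$ and $\mathit{Use}_{e,o}(\bot,0,0)$.

**Goal.** For all $e,o$, take
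$$\mathit{Item}_e(c,b)\wedge\mathit{Prep}_e(c)\wedge\mathit{Use}_{e,o}(c,b,x)\to\mathit{Done}(c,b,x).$$
The dummy gives each body a permanent match. On supersets of $I$, these nine tgds are therefore equivalent to one full tgd: rename their variables apart, and conjoin the bodies and the heads.

**Set of procedures.** Every procedure contains the following tgds, for all $e,o$.

1. $\mathit{Prep}_e(c)\to\mathit{Mark}(c)$.
2. $\mathit{Use}_{e,o}(c,b,x)\wedge\mathit{Sets}_o(c,b,m)\to\mathit{Mark}(m)$.
3. $\mathit{Use}_{e,o}(c,b,x)\wedge\mathit{Spent}(c)\to\mathit{Done}(c,b,x)$.
4. $\mathit{Use}_{e,o}(c,b,x)\wedge\mathit{Bad}(m_1,m_2,m_3)\wedge\bigwedge_{j=1}^3\mathit{Mark}(m_j)\to\mathit{Done}(c,b,x)$.

The procedure $P_{e,o}$ also contains the following, for all $o'$.

5. $\mathit{Use}_{e-1,o'}(c,b,x)\to\mathit{Done}(c,b,x)$.
6. $\mathit{Use}_{e-1,o'}(c,b,x)\wedge\mathit{Round}(c)\to\mathit{Spent}(c)$.
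7. $\mathit{Nil}(c,b,x)\to\mathit{Use}_{e,o}(c,b,x)\wedge\mathit{Prep}_{e+2}(c)$.

Each set is full and acyclic. The scope of $P_{e,o}$ consists of $\mathit{Use}_{e,o}$, $\mathit{Prep}_{e+2}$, $\mathit{Mark}$, $\mathit{Spent}$ and $\mathit{Done}$. By (4), the goal holds after any call that leaves a bad triple marked.

**($\Phi$ false $\Rightarrow$ readiable).** At step $i\le N$ the analyst calls some $P_{i,o}$. Suppose the goal never holds up to step $N$. By (5) and induction, after step $i$ every tuple of every $\mathit{Use}_{e,o'}$ with $e\not\equiv i$ is in $\mathit{Done}$. So a violation after step $i$ uses a tuple inserted into $\mathit{Use}_{i,o}$ at that step.

Say that the environment *jumps* at step $s\le N-2$ if it inserts into $\mathit{Prep}_{s+2}$ an escape or a round $\rho_j$ with $j\ge s+3$.

If there is no jump up to step $i-2$, every violation after step $i$ has item $\rho_i$. Indeed, $\mathit{Prep}_i$ is not in scope at steps $i-1$ and $i$. The only other candidates are thus $\bot$ and the rounds $\rho_j$ with $j\le i-3$. By induction these rounds have been used, and (6) has made them spent. Rule (3) excludes all spent items. Rule (2) then records the marks for $\rho_i$ and $o$.

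Until a jump occurs, the analyst chooses $o=a_i$ by a strategy refuting $\Phi$, reading $b_i$ from a violation. If there is no jump, the marks after step $N$ falsify a clause. Otherwise, let the first jump insert $c$ at step $s$. Rule (1) marks $c$, and step $s+1$ must still use $\rho_{s+1}$.

- If $c=\eta_j$ with $j\le s+1$, she chooses $o=0$. Then $j<N$, and some $[a_j{=}\beta]$ is marked.
- Otherwise she chooses $o=*$, and $(\mathit{audit}_{s+1},c)$ is a marked bad pair.

In all cases the goal holds by step $N$, a contradiction.

**($\Phi$ true $\Rightarrow$ obstruction).** The environment keeps a counter $i$, initially 0, and a schedule of items beginning $c_0=\rho_0$, $c_1=\rho_1$, $c_2=\rho_2$. On a call $P_{e,o}$ with $e\not\equiv i+1$, it only chases.

On any other call it increments $i$, and we call this *advance $i$*. It inserts $\mathit{Use}_{i,o}(c_i,b,x)$ with $x$ fresh, inserts $\mathit{Prep}_{i+2}(c_{i+2})$, and chases. For a round, $b$ follows a strategy verifying $\Phi$, with $*$ read as 0. For an escape, $b=0$. The item $c_{i+2}$ is chosen as follows.

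- If some advance $j\le\min(i,N-1)$ had $o=*$, it is $\eta_j$ for the least such $j$.
- Otherwise it is $\rho_{i+2}$ if $i+2\le N$, and $\eta_N$ if not.

No bad triple is ever marked. The marked truth values are part of a satisfying assignment. If no advance before $N$ has $o=*$, the only possible audit is $\mathit{audit}_N$ and the only escape is $\eta_N$. If the first such advance is $j<N$, the only escape is $\eta_j$, and no round beyond $\rho_{j+1}$ is prepared. In that case there is no earlier audit and no mark $[a_j{=}\beta]$.

So (4) never applies. The current item is not spent before the next advance, and (5) reaches the latest $\mathit{Use}$ tuple only at that advance. This tuple therefore always gives a violation, and we have an obstruction.

The procedures and goal do not depend on $\Phi$. This proves PSPACE-hardness in data complexity.

**Combined complexity.** EXPSPACE equals alternating exponential time [14] and is closed under complement. Given a language in EXPSPACE and an input, apply the Cook–Levin construction to an alternating machine for the complement. Quantify its choices in order and then its tableau existentially, padding with unused variables. This gives a formula $\Phi$, with $N$ exponential, that is false exactly when the input is in the language. Its clauses can be recognized in polynomial time from the binary indices of their literals.

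Encode items and marks by bit vectors of a common polynomial length, and replace their variables by tuples of variables. Each table other than $\mathit{Nil}$ is then decided by a Boolean circuit constructible in polynomial time.

Replace each atom of these tables by a conjunction evaluating its circuit. Use one new variable per gate, and stored relations for $\{0,1\}$, $\{1\}$, conjunction and negation. Tables occur only in bodies, so the tgds remain full and acyclic and keep their meaning. The initial instance now has a constant number of facts of polynomial arity. The argument above applies unchanged and proves EXPSPACE-hardness. ∎
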